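# The Exact Cost of Estimating a Spectral Transformation in High-Dimensional Two-Sample Covariance Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A common nonsingular transformation preserves equality of two covariance matrices but changes which differences an $\ell_2$-type test detects. Transformations such as ridge whitening depend on the unknown pooled covariance matrix. We determine how much power remains when they must be learned from the data. We assume that $p/n\to c\in(0,\infty)$, that the groups have comparable sizes, that the pooled spectrum is bounded, and that the observations have independent components with bounded fourth moments. Separation is measured by any compact family of positive continuous spectral weights. Locally around any limiting spectrum not concentrated at zero, the maximin power over all tests converges to that of an explicit Gaussian shift experiment. For a single transformation, it is determined by a least-majorant problem in a norm built from divided differences, and a data-driven U-statistic test comes arbitrarily close to it. Every spectral rule that is not constant on the positive limiting spectrum loses power relative to an oracle that knows the pooled covariance. For ridge whitening, with no lower bound on the eigenvalues and ridge degrees of freedom at most $n$, the loss has a closed form.

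## 1 Introduction

Differences in covariance between two populations are of direct interest in genomics and brain imaging, where the number of variables $p$ is often comparable to the total sample size $n$. When many entries differ slightly, the standard approach is to estimate the squared Frobenius norm of the difference (Schott, 2007; Li and Chen, 2012). This norm depends on the coordinates, and it gives little weight to directions of small variance.

Shu and Zhu (2026) propose transforming both samples by one nonsingular matrix before aggregation. Their implementation whitens by a regularized pooled covariance matrix and then imposes a target correlation. They show that a same-sample estimate can replace the population transformation, under conditions that include $p^2/n\to0$. Their applications have $p$ comparable to $n$, and they leave selection among several transformations open. Two questions follow. In that regime, can any test recover the power offered by a population transformation? What is the best power attainable when several transformations are candidates?

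Existing optimality results address different problems. For a known null covariance, Cai and Ma (2013) found the minimax Frobenius rate, and Hansen, Ploberger and Tong (2026) found the exact power envelope against isotropic dense alternatives. Onatski, Moreira and Hallin (2013) and Johnstone and Onatski (2020) obtained envelopes for eigenvalue-based tests in spiked models. For means, Li et al. (2020) optimized a ridge-regularized Hotelling test, and Wang (2027) computed the cost of covariance adjustment for a class of quadratic-form tests when $p\gg n$.

We allow all tests and an unknown covariance matrix with a general bounded spectrum. An alternative is described by its *profile*, a measure that records how the squared difference is distributed over pairs of population eigenvalues. The squared Frobenius distance after any spectral transformation is a linear functional of this profile.

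The paper has three contributions, all for proportional dimension, bounded spectrum and independent components. First, we reduce the local maximin problem for any compact family of positive continuous spectral weights to a Gaussian shift experiment whose parameter is the profile. This covers selection among candidate transformations. Second, we solve the Gaussian problem for one weight and give a data-driven test that approaches the solution. Third, we compute the loss relative to an oracle. It is strictly positive unless the rule is constant on the positive limiting spectrum, so no estimator of such a transformation can make it free in this regime.

Section 2 states the results, Section 3 discusses their scope, and the Appendix contains the proofs.

## 2 Main Results

### 2.1 Problem Setup

We observe independent vectors $x_1,\dots,x_n\in\mathbb R^p$. Group $g\in\{1,2\}$ has $n_g$ observations, a common unknown mean and covariance matrix $\Sigma_g$. Put
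$$\pi_g=n_g/n,\qquad \Sigma=\pi_1\Sigma_1+\pi_2\Sigma_2,\qquad \Delta=\Sigma_1-\Sigma_2 .$$
We test $H_0:\Delta=0$ at a fixed level $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Assumption 1.** $p/n\to c\in(0,\infty)$, and $\pi_1$ has a limit in $(0,1)$. Write $\kappa=\lim\pi_1\pi_2$.

**Assumption 2.** In group $g$, $x_i-\mathbb Ex_i=L_gz_i$, where $L_g$ is $p\times p$ and $L_gL_g^\top=\Sigma_g$. All entries $z_{ia}$ are independent, with mean zero, variance one and fourth moment at most a fixed $K_4\ge3$.

**Assumption 3.** The eigenvalues of $\Sigma$ lie in a fixed interval $I=[b_0,b]$, where $0\le b_0<b$.

Let $(t_a,v_a)$ be the eigenpairs of $\Sigma$ and $H_\Sigma=p^{-1}\sum_a\delta_{t_a}$. The profile of the difference is the measure
$$\mu_\Delta=\sum_{a,a'}(v_a^\top\Delta v_{a'})^2\,\delta_{(t_a,t_{a'})}.$$
We write $\mu(w)=\int w\,d\mu$. A *weight* is a continuous, symmetric, strictly positive function on $I^2$.

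A *rule* is a continuous function $\phi:I\to(0,\infty)$. It defines the null-preserving transformation $A=\phi(\Sigma)^{1/2}$ and the weight $(\phi\otimes\phi)(s,t)=\phi(s)\phi(t)$, and
$$\mu_\Delta(\phi\otimes\phi)=\|A\Sigma_1A^\top-A\Sigma_2A^\top\|_{\mathrm F}^2 .$$
Ridge whitening is the rule $\phi_\lambda(t)=1/(t+\lambda)$. When $b_0>0$, other weights give the Bures–Wasserstein and log-Euclidean quadratic forms at $\Sigma$.

Fix a probability measure $H\neq\delta_0$ on $I$, a radius $\rho>0$, and a nonempty family $\mathcal W$ of weights that is compact in the uniform norm. For $0<\varepsilon<1$, consider all models satisfying Assumptions 2–3 for which $H_\Sigma$ is within Wasserstein-1 distance $\varepsilon$ of $H$. The local maximin power is
$$\beta_n(\varepsilon)=\sup_\chi\ \inf\Big\{\mathbb E\chi:\ \max_{w\in\mathcal W}\mu_\Delta(w)\ge(1-\varepsilon)\rho^2\Big\}.$$
The supremum is over all tests $\chi$ with level $\alpha$ on the null models of this class. The infimum is over the separated models of the same class.

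### 2.2 Test Statistic

Estimate the monomial $\operatorname{tr}(\Sigma_{g_1}\cdots\Sigma_{g_k})$ by averaging
$$\operatorname{tr}\prod_{l=1}^k\tfrac12(x_{i_l}-x_{j_l})(x_{i_l}-x_{j_l})^\top \tag{1}$$
over all choices of $2k$ distinct indices with $i_l,j_l$ in group $g_l$. For a symmetric polynomial $\Psi(s,t)=\sum\Psi_{kl}s^kt^l$,
$$\mu_\Delta(\Psi)=\sum_{k,l}\Psi_{kl}\operatorname{tr}(\Sigma^k\Delta\Sigma^l\Delta)$$
is a linear combination of such monomials. Let $T_\Psi$ be the same combination of their estimators. For $\Psi=1$ this is the statistic of Li and Chen (2012). Related cycle statistics were used by Kong and Valiant (2017).

Let $\psi[t_1,\dots,t_k]$ denote a divided difference, with $\psi[t]=\psi(t)$. For a finite measure $\nu$ on $I$ that is not concentrated at zero, define
$$\|\psi\|_\nu^2=\sum_{k\ge1}\int (t_1\cdots t_k)^2\,\psi[t_1,\dots,t_k]^2\,d\nu(t_1)\cdots d\nu(t_k). \tag{2}$$
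For a polynomial of degree $d$, the sum stops at $k=d+1$ and its last term is positive. Thus (2) defines an inner product on polynomials, and the norm increases with $\nu$. Polynomials in two variables carry the tensor product inner product, so that $\|\psi\otimes\psi\|_\nu=\|\psi\|_\nu^2$. We omit the subscript when $\nu=cH$.

**Theorem 1.** *Under Assumptions 1–3, $\mathbb ET_\Psi=\mu_\Delta(\Psi)$ and $\operatorname{Var}T_\Psi=O(1)$ uniformly over the models. If also $H_\Sigma\to H$ and $\|\Delta\|_{\mathrm F}=O(1)$, then*
$$T_\Psi-\mu_\Delta(\Psi)\Rightarrow N\big(0,\,4\kappa^{-2}\|\Psi\|^2\big).$$

By linearity, the convergence holds jointly for finitely many $\Psi$.

### 2.3 Power Analysis

Let $\mathcal G_\nu$ be the experiment in which one observes a Gaussian process $G$, indexed by symmetric polynomials, with
$$\mathbb E_\mu G(\Psi)=\mu(\Psi),\qquad \operatorname{Cov}\{G(\Psi),G(\tilde\Psi)\}=4\kappa^{-2}\langle\Psi,\tilde\Psi\rangle_\nu .$$
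The parameter $\mu$ is a finite, positive, symmetric measure on $I^2$. Tests in $\mathcal G_\nu$ depend on finitely many $G(\Psi)$, and the null hypothesis is $\mu=0$. Let $\beta^*$ be the level-$\alpha$ maximin power in $\mathcal G_{cH}$ against
$$\mathcal M=\Big\{\mu:\max_{w\in\mathcal W}\mu(w)\ge\rho^2\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3,*
$$\lim_{\varepsilon\downarrow0}\liminf_{n}\beta_n(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{n}\beta_n(\varepsilon)=\beta^* .$$
*The same limit holds if the models are restricted to be centered and Gaussian.*

Thus the statistics $T_\Psi$ carry all the information relevant to these maximin problems. For one weight, the Gaussian problem reduces to an extremal problem, as in sequence models (Ingster and Suslina, 2003). Define
$$V(w)=\inf\{\|\Psi\|:\ \Psi\text{ a symmetric polynomial},\ \Psi\ge w\text{ on }I^2\}.$$
Let $V_K(w)$ be the infimum over polynomials of degree at most $K$ in each variable. Then $V_K(w)\downarrow V(w)$.

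On this finite-dimensional space, $\|\Psi\|^2$ is a quadratic form whose coefficients are polynomials in the moments $c\int t^j\,dH$. Replace each moment by the estimator of $n^{-1}\operatorname{tr}\Sigma^j$ obtained from (1). Let $\widehat\Psi$ minimize the estimated form subject to $\Psi\ge w$, and let $\widehat V^2$ be the minimum. We reject when
$$\pi_1\pi_2\,T_{\widehat\Psi}>2z_\alpha\widehat V . \tag{3}$$
If the estimated form is not positive definite, we do not reject. This test uses neither $H$ nor $\rho$, and it does not split the sample.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\mathcal W=\{w\}$.*

*(i) The maximin power is*
$$\beta^*=\Phi\Big(\frac{\kappa\rho^2}{2V(w)}-z_\alpha\Big). \tag{4}$$

*(ii) For a rule $\phi$, the constant $V_\phi=V(\phi\otimes\phi)$ equals*
$$\inf\{\|\psi\|^2:\ \psi\text{ a polynomial},\ \psi\ge\phi\text{ on }I\}.$$

*(iii) Fix $K$ and let $H_\Sigma\to H$. Under $H_0$, the rejection probability of (3) tends to $\alpha$. If $\mu_\Delta(w)\ge\rho^2$, its lower limit is at least $\Phi\{\kappa\rho^2/(2V_K(w))-z_\alpha\}$.*

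### 2.4 The Cost of Estimating the Transformation

For a rule $\phi$, put $V_\phi^0=c\int t^2\phi^2\,dH$. This is the first term of (2).

**Theorem 4.** *Suppose that Assumptions 1–3 hold.*

*(i) If $\Sigma$ is known and $H_\Sigma\to H$, the maximin power against $\mu_\Delta(\phi\otimes\phi)\ge\rho^2$ converges to (4) with $V_\phi^0$ in place of $V(w)$.*

*(ii) We have $V_\phi\ge V^0_\phi$. The inequality is strict if $\phi$ is not constant on $\operatorname{supp}H\setminus\{0\}$. Equality holds if $\phi$ is constant on $I$.*

In particular, the Li–Chen test is asymptotically maximin for ordinary Frobenius separation. For ridge rules, define
$$d_1(\lambda)=c\int\frac{t\,dH(t)}{t+\lambda},\qquad d_2(\lambda,\lambda')=c\int\frac{t^2\,dH(t)}{(t+\lambda)(t+\lambda')},\qquad J(\lambda,\lambda')=\frac{d_2(\lambda,\lambda')}{1-d_2(\lambda,\lambda')}.$$

**Theorem 5.** *Let $I=[0,b]$.*

*(i) Let $\phi=\int\phi_\lambda\,d\omega(\lambda)$, where $\omega$ is a nonzero finite positive measure with compact support in $\{\lambda>0:d_1(\lambda)\le1\}$. Then $V_\phi=\iint J\,d\omega\,d\omega$. In particular,*
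$$\frac{V_{\phi_\lambda}}{V^0_{\phi_\lambda}}=\frac1{1-d_2(\lambda,\lambda)}\qquad\text{whenever }d_1(\lambda)\le1. \tag{5}$$

*(ii) If $cH((0,b])>1$, then $V_{\phi_\lambda}\asymp\lambda^{-2}$ as $\lambda\downarrow0$, whereas $V^0_{\phi_\lambda}\le c$. If $H=\delta_1$ and $0<\lambda\le c-1$, then $V_{\phi_\lambda}=(c-1)/\lambda^2$.*

By (5), learning the ridge transformation has the same effect on the oracle formula as discarding $\operatorname{tr}\{\Sigma^2(\Sigma+\lambda I_p)^{-2}\}$ observations. The condition $d_1(\lambda)\le1$ is automatic when $c\le1$.

The table evaluates Theorem 5 for $c=2$, $H=\delta_1$ and $\alpha=0.05$, with $\rho$ chosen to give oracle power $0.90$.

| $\lambda$ | 4 | 2 | 1 | 0.5 | 0.1 |
|---|---|---|---|---|---|
| $V_{\phi_\lambda}/V^0_{\phi_\lambda}$ | 1.09 | 1.29 | 2 | 4.5 | 60.5 |
| Maximin power | 0.85 | 0.74 | 0.43 | 0.16 | 0.055 |

### 2.5 Selection Among Candidate Transformations

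Theorem 2 characterizes the maximin power for a family of candidates. The following corollary shows that selection has an additional cost.

**Corollary 1.** *Let $I=[0,b]$. Take finitely many distinct $\lambda_j>0$, at least two, with $d_1(\lambda_j)\le1$. Let $\mathcal W$ consist of the weights $\phi_{\lambda_j}\otimes\phi_{\lambda_j}/J(\lambda_j,\lambda_j)$, and put $\theta=\kappa\rho^2/2$. Each candidate alone has maximin power $\Phi(\theta-z_\alpha)$, while*
$$\Phi(\theta-z^*)\le\beta^*<\Phi(\theta-z_\alpha).$$
*Here $z^*$ is the upper $\alpha$-quantile of the maximum of jointly normal standardized variables with correlations $J(\lambda_j,\lambda_k)^2/\{J(\lambda_j,\lambda_j)J(\lambda_k,\lambda_k)\}$.*

## 3 Concluding Remarks

The first term of (2) is the noise faced by an oracle. The higher divided differences measure the noise from learning the transformation. Theorem 2 shows that, for maximin purposes, no other use of the data reduces this noise.

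The results concern transformations that are spectral functions of $\Sigma$. They cover the whitening step of Shu and Zhu (2026), but not their subsequent multiplication by an equicorrelation target. They do not cover unbounded eigenvalues. The statistic in (3) can be computed in polynomial time for fixed $K$, but direct evaluation is expensive when $K$ is large, and we prove no rate in $K$ or $n$.

## Appendix

Constants $C$ do not depend on $n$. For $n\times n$ matrices, write $\tau=n^{-1}\operatorname{tr}$ and $M^\circ=M-\tau(M)I_n$. Put $s_i=\pi_2$ in group 1 and $s_i=-\pi_1$ in group 2, and let $D=\operatorname{diag}(s_i)$. Then $\tau(D)=0$ and $\tau(D^2)=\pi_1\pi_2$.

**Lemma A.1.** *Suppose that Assumptions 1–2 hold and $\|\Sigma\|_{\mathrm{op}}=O(1)$.*

*(i) The average of (1) has variance $O(1)$. It changes by $o(1)$ in $L^2$ if each factor is replaced by $(x_{i_l}-\mathbb Ex_{i_l})(x_{i_l}-\mathbb Ex_{i_l})^\top$.*

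*(ii) If $\|\Delta\|_{\mathrm F}=O(1)$, then $T_\Psi-\mu_\Delta(\Psi)$ has the same limit laws as it has for Gaussian $z_i$.*

*(iii) If in addition $L_0L_0^\top=\Sigma$ and $\|L_g-L_0\|_{\mathrm F}^2=o(n)$, it differs by $o_{\mathbb P}(1)$ from $T_\Psi$ computed on the null sample $(L_0z_i)$.*

*Proof.* With $\zeta_i=z_iz_i^\top-I_p$, a factor of (1) equals
$$L_g\big\{I_p+\tfrac12(\zeta_i+\zeta_j)-\tfrac12(z_iz_j^\top+z_jz_i^\top)\big\}L_g^\top .$$
By symmetry of the average, $\frac12(\zeta_i+\zeta_j)$ may be replaced by $\zeta_i$. The centered statistic is therefore a finite linear combination of *cycles*. A cycle is an average over distinct indices of $\operatorname{tr}(\eta_1B_1\cdots\eta_kB_k)$. Each $\eta_l$ has the form $\zeta_i$ or $z_iz_j^\top$, and each $B_l$ is deterministic with bounded operator norm.

The $\eta_l$ are independent and centered, and $\operatorname{Var}\operatorname{tr}(\eta_lB)\le C\|B\|_{\mathrm F}^2$ for every $B$. So the second moment of one summand is at most $C$ times the sum of its squared coefficients, which is $\prod_l\|B_l\|_{\mathrm F}^2$. Summands with different index sets are uncorrelated. If $m$ factors have the form $z_iz_j^\top$, the cycle has variance at most
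$$Cn^{-k-m}\prod_l\|B_l\|_{\mathrm F}^2=O(n^{-m}). \tag{A.1}$$
This proves (i). It also shows that a cycle is negligible if some $\|B_l\|_{\mathrm F}^2=o(n)$.

In $T_\Psi$, collect the cycles according to which factors of $\Sigma^k\Delta\Sigma^l\Delta$ are replaced by random matrices. Those that retain a deterministic factor $\Delta$ are negligible. In the others, every $B_l$ has the form $L_g^\top\Sigma^jL_{g'}$. Replacing the $L_g$ by $L_0$ one at a time proves (iii).

The non-negligible cycles have $m=0$ and $k\ge2$. If one $\zeta_i$ is restricted to its diagonal, the factor $\|B_{l-1}\|_{\mathrm F}^2\|B_l\|_{\mathrm F}^2$ in (A.1) becomes $\sum_a\|B_{l-1}e_a\|^2\|B_l^\top e_a\|^2=O(n)$. Hence all diagonals may be deleted.

What remains is a multilinear polynomial in the $z_{ia}$ of bounded degree and variance. The squared coefficients of the monomials involving a given observation sum to $O(n^{k-1}n^{-2k}n^k)=O(n^{-1})$. Mossel, O'Donnell and Oleszkiewicz (2010) show that such a polynomial, with vanishing influences and bounded third absolute moments of the inputs, has the same limit laws as its Gaussian version. This proves (ii). ∎

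The next lemma is a case of real second-order freeness (Mingo and Popa, 2013). We give a short proof in the style of Chatterjee and Meckes (2008).

**Lemma A.2.** *Let $O$ be Haar orthogonal and $Y=O^\top DO$. Let $A_1,\dots,A_k$ be deterministic, symmetric and traceless, with bounded operator norms and $\tau(A_lA_m)\to q_{lm}$. Then the variables $\operatorname{tr}(A_lYA_lY)-\kappa q_{ll}$ converge jointly to a centered normal vector with covariances $4\kappa^2q_{lm}^2$.*

*Proof.* Let $K_{ij}=e_ie_j^\top-e_je_i^\top$. Let $\partial_{ij}$ be the derivative along $Oe^{-sK_{ij}}$, so that $\partial_{ij}Y=[K_{ij},Y]$. Put $\mathcal D=\sum_{i<j}\partial_{ij}^2$ and $F_A=\operatorname{tr}(AYAY)$. We have $\sum_{i<j}K_{ij}BK_{ij}=B^\top-\operatorname{tr}(B)I_n$. For symmetric traceless $A,B$, direct calculation then gives $\mathcal DY=-2nY$ and
$$\mathcal DF_A=-4(n+1)F_A+4\operatorname{tr}(A^2Y^2)-4(\operatorname{tr}AY)^2,$$
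$$\sum_{i<j}\partial_{ij}F_A\,\partial_{ij}F_B=16\operatorname{tr}(AYAY^2BYB)-16\operatorname{tr}(AYAYBYBY).$$
Integration by parts gives $2n\,\mathbb E(\operatorname{tr}AY)^2=2\,\mathbb E\|[A,Y]\|_{\mathrm F}^2=O(n)$.

Pass to a subsequence on which all joint moments of the $A_l$ converge. Then $Y$ is asymptotically free from them in probability (Collins and Śniady, 2006). For $A=A_l$ and $B=A_m$, this yields
$$\tau(A^2Y^2)\to\kappa q_{ll},\qquad \tau(AYAY^2BYB)\to\kappa^2q_{lm}^2,\qquad \tau(AYAYBYBY)\to0 .$$
These variables are bounded, so the limits hold in $L^1$.

Let $F$ be a linear combination of the centered statistics, and let $\sigma^2$ be its claimed limiting variance. We have shown that
$$-\frac{\mathcal DF}{4(n+1)}-F\to0,\qquad \frac{\sum(\partial_{ij}F)^2}{4(n+1)}\to\sigma^2\qquad\text{in }L^1 .$$
Integration by parts gives $\mathbb EFe^{isF}=is\sigma^2\mathbb Ee^{isF}+o(1)$, locally uniformly in $s$. Solving this equation for the characteristic function proves the lemma. ∎

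**Setting for Lemmas A.3 and A.4.** Let $\nu$ be a measure of mass $c$ on $I$. Let $\mathcal U$ be the span of finitely many bounded nonnegative functions. Take $\Sigma=\operatorname{diag}(t_a)$, with $t_a\in I$, such that $n^{-1}\sum_af(t_a)\to\int f\,d\nu$ for every $f$ in the algebra generated by $1$, $t$ and $\mathcal U$. For an $n\times p$ standard Gaussian matrix $Z$, put
$$M_f=n^{-1}Zf(\Sigma)Z^\top,\qquad \Gamma=M_t .$$
Thus $\Gamma$ is the normalized Gram matrix of the null sample $Z\Sigma^{1/2}$. These matrices have bounded operator norms with probability tending to one.

Let $\mathcal F=\mathbb C\Omega\oplus\bigoplus_{k\ge1}L^2(\nu^k)$ be the full Fock space. Define
$$\mathcal L_f\Omega=f+\nu(f)\Omega,\qquad \mathcal L_f(h\otimes\xi)=f\otimes h\otimes\xi+\{fh+\nu(f)h\}\otimes\xi+\nu(fh)\xi .$$
Let $\mathcal R_f$ be the mirror image of $\mathcal L_f$, acting on the last tensor factor. For bounded real $f$ these operators are bounded and self-adjoint. Direct inspection shows that every $\mathcal L_f$ commutes with every $\mathcal R_{f'}$. They are positive for $f\ge0$, because
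$$\langle\mathcal L_f\xi,\xi\rangle=\int f(t)\|\xi+\xi(t,\cdot)\|^2\,d\nu(t),$$
where $\xi(t,\cdot)$ is obtained by fixing the first variable.

The standard limit theorem for Wishart matrices and its Fock representation (Nica and Speicher, 2006; Mingo and Speicher, 2017) state that, in probability,
$$\tau(M_{f_1}\cdots M_{f_k})\to\sum_{\text{noncrossing }\mathcal P}\ \prod_{B\in\mathcal P}\nu\Big(\prod_{l\in B}f_l\Big)=\langle\mathcal L_{f_1}\cdots\mathcal L_{f_k}\Omega,\Omega\rangle . \tag{A.2}$$

For a polynomial $\psi$, let $\xi_\psi\in\mathcal F$ have $k$-th component $t_1\cdots t_k\,\psi[t_1,\dots,t_k]$ for $k\ge1$. Then $\|\xi_\psi\|=\|\psi\|_\nu$. Let $P$ project onto the closed span of the $\xi_\psi$. We regard $u\in\mathcal U$ as a vector of level one, so that $\|u\|$ is its $L^2(\nu)$ norm.

Ledoit and Péché (2011) computed averaged eigenvector overlaps. We need the following statement about their squares. For results on individual overlaps under regularity conditions on the spectrum, see Lin and Pan (2024).

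**Lemma A.3.** *Suppose that the support of $\nu$ is bounded away from zero. For $u\in\mathcal U$ and any orthonormal eigenbasis $(o_j)$ of $\Gamma$,*
$$n^{-1}\sum_j(o_j^\top M_u^\circ o_j)^2\to\|Pu\|^2\quad\text{in probability.}$$

*Proof.* Write $\mathcal L=\mathcal L_t$ and $\mathcal R=\mathcal R_t$. Let $\mathcal C$ be the closed span of the vectors $\mathcal L^k\Omega=\mathcal R^k\Omega$. Then $\mathcal C\subset\mathcal K=\ker(\mathcal L-\mathcal R)$. Let $Q$ project onto $\mathcal K\ominus\mathcal C$. It commutes with $\mathcal L$ and $\mathcal R$.

*Step 1: the cyclic subspace.* By (A.2), the spectral measure $\sigma_0$ of $\Omega$ for $\mathcal L$ is the limiting spectral law of $\Gamma$. Its Stieltjes transform $m=m(z)$ solves the Marčenko–Pastur equation
$$z=-\frac1m+\int\frac{t\,d\nu(t)}{1+mt},\qquad z=x+i\eta,\quad\eta>0.$$
By Silverstein and Choi (1995), $m$ extends continuously to every real $x\ne0$, and $\sigma_0$ has density $\operatorname{Im}m/\pi$ away from zero.

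Put $q=1/(1+mt)$ and $y=q-1=-mtq$. The imaginary part of the equation gives $1-\|y\|^2=\eta|m|^2/\operatorname{Im}m$. Hence
$$e=m\sum_{k\ge0}y^{\otimes k}\quad\text{converges, and}\quad\|e\|^2=\operatorname{Im}m/\eta .$$
Since $tq=-y/m$ and $\nu(tq)-z=1/m$, a level-by-level check gives $(\mathcal L-z)e=(\mathcal R-z)e=\Omega$. In particular, the vectors $e$ for large $|z|$ span a dense subspace of $\mathcal C$.

With $\omega=-1/m$, we have $y=t/(\omega-t)$. The divided differences of $1/(\omega-t)$ are $\prod_l(\omega-t_l)^{-1}$. So for large $|z|$,
$$e/m=\Omega+\sum_{j\ge0}\omega^{-j-1}\xi_{t^j}.$$
It follows that $\mathcal C=\mathbb C\Omega\oplus\operatorname{ran}P$.

*Step 2: $Qu=0$.* Let $\sigma$ be the spectral measure of $Qu$ for $\mathcal L$. Since $u=\{\mathcal R_u-\nu(u)\}\Omega$, every Borel set $B$ satisfies
$$1_B(\mathcal L)u=\{\mathcal R_u-\nu(u)\}1_B(\mathcal L)\Omega .$$
Thus $\sigma\le C\sigma_0$.

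The functions spanning $\mathcal U$ lie between $0$ and $Ct$ on the support of $\nu$. By positivity, $\mathcal R_u$ vanishes on $\ker\mathcal R$. Also $1_{\{0\}}(\mathcal L)\Omega=1_{\{0\}}(\mathcal R)\Omega$. Hence $1_{\{0\}}(\mathcal L)u\in\mathcal C$, and $\sigma(\{0\})=0$. It remains to show that the density of $\sigma$ vanishes at almost every $x>0$ with $\operatorname{Im}m(x)>0$. Fix such an $x$.

The definition of $\mathcal L$ gives
$$(\mathcal L-z)(e\otimes h\otimes\xi)=(h/q)\otimes\xi+m\nu(th)\xi .$$
Apply this identity with $\xi=e$, and then apply its mirror image. We obtain
$$(\mathcal R-z)(\mathcal L-z)(e\otimes h\otimes e)\in h/q^2+\mathcal C. \tag{A.3}$$
Take $h=(u-\gamma t)q^2$, with $\gamma\in\mathbb C$ chosen so that $h\perp y$. This is possible, with $\|h\|=O(1)$ as $\eta\downarrow0$, because $q$ converges uniformly and
$$|\langle tq^2,y\rangle|=|m|\Big|\int t^2|q|^2q\,d\nu\Big|\ge|m|\operatorname{Im}m\int t^3|q|^4\,d\nu .$$
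The level-one vector $t$ lies in $\mathcal C$. Applying $Q$ to (A.3) therefore gives
$$(\mathcal L-z)^{-2}Qu=Q(e\otimes h\otimes e).$$
Since $h\perp y$, the vectors $y^{\otimes k}\otimes h\otimes y^{\otimes l}$ are mutually orthogonal. Consequently,
$$\frac{\sigma([x-\eta,x+\eta])}{4\eta^4}\le\|(\mathcal L-z)^{-2}Qu\|^2\le\|e\|^4\|h\|^2=O(\eta^{-2}).$$
The symmetric derivative of $\sigma$ vanishes at $x$. Hence $Qu=0$.

*Step 3: return to matrices.* Let $\ell_j$ be the eigenvalue belonging to $o_j$. The measure
$$n^{-1}\sum_{j,k}(o_j^\top M_u^\circ o_k)^2\delta_{(\ell_j,\ell_k)}$$
has moments $\tau(\Gamma^rM_u^\circ\Gamma^sM_u^\circ)$. By (A.2), they converge to $\langle\mathcal L^r\mathcal R^su,u\rangle$. So the measure converges weakly in probability to the joint spectral measure of $u$ for $(\mathcal L,\mathcal R)$. That measure gives the diagonal mass $\|Pu\|^2+\|Qu\|^2=\|Pu\|^2$. The diagonal is closed, so the portmanteau theorem gives the upper bound.

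For every real polynomial $f$, the sum in the lemma is at least
$$2\tau\{M_u^\circ f(\Gamma)\}-\tau\{f(\Gamma)^2\}\to2\langle u,f(\mathcal L)\Omega\rangle-\|f(\mathcal L)\Omega\|^2 .$$
The supremum over $f$ is $\|Pu\|^2$, which gives the lower bound. ∎

For symmetric $U\in\mathcal U\otimes\mathcal U$, define $F(U)$ by linear extension of
$$F(u\otimes u)=\operatorname{tr}(M_u^\circ DM_u^\circ D)-\kappa\|u\|^2 .$$
Let $\|U\|$ be the $L^2(\nu^2)$ norm. If $U\ge0$ pointwise, put
$$E_{aa'}=n^{-1}U(t_a,t_{a'})^{1/2}W_{aa'},$$
where $W$ is symmetric with zero diagonal and independent uniform signs above it. Condition on $\|E\|_{\mathrm{op}}\le Cn^{-1/2}$, an event whose probability tends to one for large $C$.

Give row $i$ of $Z$ the law $N(0,I_p+s_iE)$. Then $Z\Sigma^{1/2}$ has pooled covariance exactly $\Sigma$ and difference $\Delta=\Sigma^{1/2}E\Sigma^{1/2}$. Its profile does not depend on $W$, and
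$$\mu_\Delta\to st\,U(s,t)\,d\nu(s)\,d\nu(t)\quad\text{weakly}. \tag{A.4}$$
Let $\Lambda_U$ be the likelihood ratio of $Z$ under the mixture over $E$. The next lemma is a two-sample analogue, with a variance profile, of the expansion of Hansen, Ploberger and Tong (2026).

**Lemma A.4.** *Let $h_{U,B}(x)=\min\{B,\exp(x/4-\kappa^2\|U\|^2/8)\}$. Under the null, $F(U)\Rightarrow N(0,4\kappa^2\|U\|^2)$ and*
$$\lim_{B\to\infty}\limsup_n\mathbb E\{\Lambda_U-h_{U,B}(F(U))\}^2=0 .$$

*Proof.* Put $\theta=\kappa\|U\|/2$. The law of $Z$ is invariant under left rotations, and $\tau(M_u^\circ M_{u'}^\circ)\to\langle u,u'\rangle$. Lemma A.2, applied conditionally, gives the null limit.

*The second moment.* For an independent copy $E'$, Gaussian integration gives
$$\mathbb E\Lambda_U^2=\mathbb E\prod_i\det(I_p-s_i^2EE')^{-1/2}=\mathbb Ee^{X+R},\qquad X=\frac{\pi_1\pi_2}n\sum_{a<a'}U(t_a,t_{a'})W_{aa'}W'_{aa'} .$$
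On the conditioning events, $|R|\le Cn|\operatorname{tr}(EE'EE')|+C/n\le C$.

We claim that $R\to0$ in probability. Expand the second moment of $n^4\operatorname{tr}(EE'EE')$ without conditioning. A nonzero term consists of two closed walks of length four in which every entry of $W$ and of $W'$ occurs an even number of times. If the walks meet, they form a connected graph with at most four edges, and hence at most five vertices. If they do not meet, each has two vertices. The second moment is thus $O(n^5)$, and $R=O_{\mathbb P}(n^{-1/2})$.

Without conditioning, $\cosh x\le e^{x^2/2}$ gives $\mathbb Ee^{jX}\le e^{j^2\theta^2+o(1)}$ for $j=1,2$. By the Cauchy–Schwarz inequality,
$$\limsup_n\mathbb E\Lambda_U^2\le e^{\theta^2}. \tag{A.5}$$

*The mean shift.* For $u\ge0$, let $T(u\otimes u)$ be the statistic $T_1$ computed from $Zu(\Sigma)^{1/2}$. It is quadratic in $u$, and such tensors span the symmetric part of $\mathcal U\otimes\mathcal U$. So it extends linearly to $T(U)$.

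With $M=M_u$,
$$\operatorname{tr}(M^\circ DM^\circ D)=\sum_{i\ne j}s_is_jM_{ij}^2+\sum_is_i^2\{M_{ii}-\tau(M)\}^2 .$$
Under the null, the $M_{ii}$ are i.i.d., with variance $\{2\|u\|^2+o(1)\}/n$ and fourth central moment $O(n^{-2})$. So the second sum tends to $2\kappa\|u\|^2$.

Let $S_g$ be the average of $n^2M_{ij}^2$ over $i\neq j$ in group $g$. By Lemma A.1(i), $S_g/n\to\|u\|^2$, and the first sum equals
$$(\pi_1\pi_2)^2\Big\{T(u\otimes u)-\sum_gS_g/n_g\Big\}+o_{\mathbb P}(1)=\kappa^2T(u\otimes u)-\kappa\|u\|^2+o_{\mathbb P}(1).$$
Hence $F(U)=\kappa^2T(U)+o_{\mathbb P}(1)$ under the null.

Under each alternative $E$, the mean of $T(U)$ is $\sum U(t_a,t_{a'})E_{aa'}^2\to\|U\|^2$. Generate the rows as $(I_p+s_iE)^{1/2}z_i$ and apply Lemma A.1(iii) with $L_0=u(\Sigma)^{1/2}$. It follows that $\kappa^2T(U)/4$ converges to $N(0,\theta^2)$ under the null and to $N(\theta^2,\theta^2)$ under the mixture.

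Finally, expand $\mathbb E\{\Lambda_U-h_{U,B}(\kappa^2T(U))\}^2$ and use (A.5) with these two limits. Its upper limit is at most $\mathbb E(e^{N-\theta^2/2}-B)_+^2$, where $N\sim N(0,\theta^2)$. This tends to zero as $B\to\infty$. Since $h_{U,B}$ is bounded and Lipschitz, we may replace $\kappa^2T(U)$ by $F(U)$. ∎

### Proof of Theorem 1

The factors in (1) are independent and unbiased, which gives the mean. Lemma A.1(i) bounds the variance.

By Lemma A.1(ii), we may assume Gaussian data, and then take $L_g=\Sigma_g^{1/2}$. The Powers–Størmer inequality gives
$$\|\Sigma_g^{1/2}-\Sigma^{1/2}\|_{\mathrm F}^2\le\sqrt p\,\|\Sigma_g-\Sigma\|_{\mathrm F}=o(n).$$
By Lemma A.1(iii), we may assume that $\Sigma_1=\Sigma_2=\Sigma$ is diagonal. Only cycles in the $\zeta_i$ remain.

*Cumulants.* Consider $r$ cycles with $k$ factors $\zeta_i$ in total. Each factor has two Gaussian legs. By Wick's formula, their joint cumulant is a sum over pairings of the legs that connect the cycles and never pair the two legs of one factor. A pairing ties the observation indices into $v$ classes and closes the matrices $B_l$ into $f$ traces. It contributes $O(n^{v+f-k})$.

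The factors, the $B_l$ and the pairing give three perfect matchings of the legs. They form a connected three-colored graph with $2k$ vertices, $3k$ edges and $r+v+f$ two-colored circuits. Attaching a disc to each circuit gives a connected closed surface, so $r+v+f-k\le2$. Cumulants of order $r$ are therefore $O(n^{2-r})$, and they vanish in the limit for $r\ge3$.

*The variance.* For $r=2$, distinctness forces every class to contain one factor from each cycle, and every trace to contain at least two $B_l$. Only pairings with exactly two $B_l$ in every trace survive. These lay one cycle on the other by a rotation or a reflection.

Symmetric polynomials are spanned by the $\psi\otimes\psi$. The cycles of $T_{\psi\otimes\psi}$ come from expanding
$$\operatorname{tr}\{\psi(\Sigma+X)X'\psi(\Sigma+X)X'\},\qquad X=\pi_1X_1+\pi_2X_2,\quad X'=X_1-X_2 .$$
Here each occurrence of $X_g$ stands for $\Sigma^{1/2}\zeta_i\Sigma^{1/2}$, averaged over distinct indices in group $g$. The expansion is given by
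$$\psi(\Sigma+X)_{aa'}=\sum_{k\ge1}\ \sum_{a=a_1,\dots,a_k=a'}\psi[t_{a_1},\dots,t_{a_k}]X_{a_1a_2}\cdots X_{a_{k-1}a_k}, \tag{A.6}$$
as one checks on monomials.

A matched pair of entries at position $(a,a')$ contributes $t_at_{a'}$ times a group factor. This factor is $1/n$ for $(X,X)$, zero for $(X,X')$, and $1/(n\pi_1\pi_2)$ for $(X',X')$. Distinctness changes the result by a relative $O(1/n)$. Thus the two factors $X'$ must be matched with the two factors $X'$, which leaves four alignments. Each coordinate index carries the weight $t_a^2/n$. Therefore
$$\operatorname{Cov}(T_{\psi\otimes\psi},T_{\tilde\psi\otimes\tilde\psi})\to4\kappa^{-2}\langle\psi,\tilde\psi\rangle^2 .$$
The method of moments completes the proof. ∎

### Proof of Theorem 2

Fix $\eta\in(0,1)$. Let $\mathcal M_R=\{\mu\in\mathcal M:\mu(1)\le R\}$. Since $\mathcal W$ is compact, $\max_w\mu(w)$ is weakly continuous on sets of bounded mass, and $\mathcal M_R$ is weakly compact.

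**Attainment.** Take a level-$\alpha$ test $\chi$ in $\mathcal G_{cH}$ with minimal power at least $\beta^*-\eta$. Write it as a function of $G(\Psi_l)$ for finitely many linearly independent $\Psi_l$. Their covariance matrix is nonsingular.

By Theorem 1 and Chebyshev's inequality, the test $1\{T_1>R/2\}$ has size $O(R^{-2})$. Its power is $1-O(R^{-2})$ when $\|\Delta\|_{\mathrm F}^2\ge R$. Choose $R$ large.

Approximate $\chi$ in $L^2$ of the null Gaussian law by a continuous $[0,1]$-valued function $\tilde\chi$. Their power functions are then uniformly close on bounded sets of means. Use the test
$$\max\big[(1-\eta)\tilde\chi\{(T_{\Psi_l})_l\},\ 1\{T_1>R/2\}\big].$$
Any sequence of models with $\|\Delta\|_{\mathrm F}^2\le R$ has a subsequence along which $\mu_\Delta\to\mu$ and $H_\Sigma\to H'$. By Theorem 1, the statistics converge to those of $\mathcal G_{cH'}$ at $\mu$. For separated alternatives, $\mu/(1-\varepsilon)\in\mathcal M$. Replacing $(H',\mu)$ by $(H,\mu/(1-\varepsilon))$ changes this finite-dimensional normal law by $o(1)$ in total variation as $\varepsilon\downarrow0$, uniformly over the subsequences.

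For small $\varepsilon$ and large $n$, the test therefore has level $\alpha$ and minimal power at least $\beta^*-3\eta$.

**Converse.** Fix $\varepsilon$. We show that $\limsup_n\beta_n(\varepsilon)\le\beta^*$, using only centered Gaussian models.

*Step 1: a least favorable prior.* For large $R$, the maximin power in $\mathcal G_{cH}$ against $\mathcal M_R$ is at most $\beta^*+\eta$. To see this, multiply any test by $1-\eta$ and combine it with $1\{G(1)>R/2\}$.

The average power is affine in the test and in the prior, and it is continuous on the compact set of priors on $\mathcal M_R$. By the minimax theorem of Fan (1953), there is a prior $\Pi$ on $\mathcal M_R$ against which every level-$\alpha$ test has average power at most $\beta^*+\eta$.

*Step 2: making room in the spectrum.* For $0<r<1$, put $S(t)=rt+(1-r)b$ and $\nu_1=cr^2S_\#H$, where $\#$ denotes push-forward. On $I^2$, let $S$ act in both variables. We have $S(t)\ge t$ and
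$$(\psi\circ S)[t_1,\dots,t_k]=r^{k-1}\psi[St_1,\dots,St_k].$$
Comparing (2) term by term gives $\|\psi\circ S\|\le r^{-1}\|\psi\|_{\nu_1}$, and hence $\|\Psi\circ S\|\le r^{-2}\|\Psi\|_{\nu_1}$.

The process $r^2G(\Psi\circ S)$ has mean $\tilde\mu(\Psi)$, where $\tilde\mu=r^2S_\#\mu$. Its covariance is dominated by that of $\mathcal G_\nu$ for every $\nu\ge\nu_1$. Adding independent Gaussian noise simulates any finite set of observations from $\mathcal G_\nu$. So the bound $\beta^*+\eta$ also holds in $\mathcal G_\nu$ against $\tilde\mu$, with $\mu\sim\Pi$.

Choose $r$ so close to one that $\max_w\tilde\mu(w)\ge(1-\varepsilon/3)\rho^2$ on $\mathcal M_R$ and $3(1-r)b<\varepsilon$. The last condition ensures that $\nu/c$ is at distance less than $\varepsilon$ from $H$ whenever $\nu\ge\nu_1$ has mass $c$.

*Step 3: a finite prior.* The interval $I'=S(I)\subset I$ is bounded away from zero. Put $\delta=c(1-r^2)/2$. Obtain $\nu_2$ from $\nu_1$ by adding mass $\delta/N$ at each of $N$ equally spaced points of $I'$.

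Suppose that $\|\psi\|_{\nu_2}\le1$, and restrict the $k$-th integral in (2) to one repeated grid point. The Taylor coefficient of $\psi$ of order $k-1$ at that point has absolute value at most $h^{-k}$, where $h=(\min I')\sqrt{\delta/N}$. For large $N$, the grid spacing is below $h/2$. Summing the Taylor series shows that evaluation at $t\in I'$ is a bounded functional, Lipschitz in $t$ in the dual norm. Taking tensor products gives the same conclusion on $I'^2$.

Round both coordinates of $\tilde\mu$ to a sufficiently fine finite set $\mathcal T\subset I'$, and then round the masses. This maps each $\tilde\mu$ to one of finitely many symmetric positive measures $\mu_j$ on $\mathcal T^2$, with
$$|\tilde\mu(\Psi)-\mu_j(\Psi)|\le\eta\|\Psi\|_{\nu_2}\ \text{ for all }\Psi,\qquad \max_w\mu_j(w)\ge(1-\varepsilon/2)\rho^2 .$$
Let $p_j$ be the induced prior probabilities. Obtain $\nu$ from $\nu_2$ by spreading a further mass $\delta$ equally over $\mathcal T$. Then $\nu$ has mass $c$.

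In $\mathcal G_\nu$, rounding changes every finite-dimensional law by at most $\eta$ in total variation. Every level-$\alpha$ test in $\mathcal G_\nu$ therefore satisfies
$$\sum_jp_j\mathbb E_{\mu_j}\chi\le\beta^*+2\eta. \tag{A.7}$$

*Step 4: realizing the prior.* Let $\mathcal U$ be spanned by the indicators of the points of $\mathcal T$. Let $t_a$ be the $(a-\frac12)/p$ quantile of $\nu/c$. Then the setting of Lemmas A.3 and A.4 applies. Define
$$U_j(s,t)=\frac{\mu_j(\{(s,t)\})}{st\,\nu(\{s\})\nu(\{t\})}\quad\text{on }\mathcal T^2,$$
and $U_j=0$ elsewhere. By (A.4), the corresponding alternatives have profiles converging to $\mu_j$. For large $n$ they belong to the set defining $\beta_n(\varepsilon)$.

Take any sequence of level-$\alpha$ tests. Average each over orthogonal changes of coordinates in $\mathbb R^p$. This preserves the level and does not decrease the minimal power. The averaged test is a function $\chi_n(\Gamma)$ of the Gram matrix. Its minimal power is at most the null expectation
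$$\mathbb E\Big\{\chi_n(\Gamma)\sum_jp_j\Lambda_{U_j}\Big\}. \tag{A.8}$$

*Step 5: averaging over unobserved signs.* Choose $O$ uniformly among the orthogonal matrices that diagonalize $\Gamma$ with ordered eigenvalues. Put $N_u=O^\top M_u^\circ O$. By left rotation invariance of $Z$, the matrix $O$ is Haar and independent of the eigenvalues and of $(N_u)_u$.

Let $\epsilon_1,\dots,\epsilon_k$ be independent diagonal matrices of uniform signs. Since $O\epsilon_l$ is also a uniformly chosen eigenbasis, replacing $(N_u)_u$ by $(\epsilon_lN_u\epsilon_l)_u$ preserves its joint law with the eigenvalues. By independence, it also preserves its joint law with $O$ and the eigenvalues.

Define $F^{(l)}(U)$ as $F(U)$ with $O\epsilon_lN_u\epsilon_lO^\top$ in place of $M_u^\circ$. Then $(\Gamma,F^{(l)})$ has the law of $(\Gamma,F)$. By Lemma A.4, (A.8) equals
$$\mathbb E\{\chi_n(\Gamma)R_{n,k}\},\qquad R_{n,k}=\frac1k\sum_{l=1}^k\sum_jp_j\,h_{U_j,B}\{F^{(l)}(U_j)\},$$
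up to an error that does not depend on $k$ and whose upper limit in $n$ tends to zero as $B\to\infty$.

For $l\ne m$, the variable $\tau(\epsilon_lN_u\epsilon_l\,\epsilon_mN_{u'}\epsilon_m)$ has conditional mean $n^{-1}\sum_i(N_u)_{ii}(N_{u'})_{ii}$ and conditional variance $O_{\mathbb P}(1/n)$. By Lemma A.3 and polarization, it converges to $\langle Pu,Pu'\rangle$. For $l=m$, it converges to $\langle u,u'\rangle$.

Regard $U$ as an element of $\mathcal F\otimes\mathcal F$, and put $P_2=P\otimes P$. Lemma A.2, applied conditionally on the $N_u$ and the signs, gives jointly
$$F^{(l)}(U_j)\Rightarrow2\kappa\{\mathcal Z_0(P_2U_j)+\mathcal Z_l(U_j-P_2U_j)\},$$
where $\mathcal Z_0,\mathcal Z_1,\dots$ are independent isonormal Gaussian processes.

For $y\ge0$, we have $\mathbb E\chi_nR_{n,k}\le y\alpha+\mathbb E(R_{n,k}-y)_+$. Let $n\to\infty$. Next let $k\to\infty$, using the law of large numbers given $\mathcal Z_0$, and finally let $B\to\infty$. The upper limit of (A.8) is at most
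$$\inf_{y\ge0}\Big\{y\alpha+\mathbb E\Big(\sum_jp_j\Lambda_j^*-y\Big)_+\Big\},\qquad \Lambda_j^*=\exp\Big\{\frac\kappa2\mathcal Z_0(P_2U_j)-\frac{\kappa^2}8\|P_2U_j\|^2\Big\}. \tag{A.9}$$

*Step 6: identifying the bound.* Extend $\psi\otimes\tilde\psi\mapsto\xi_\psi\otimes\xi_{\tilde\psi}$ linearly to a map $\Psi\mapsto\xi_\Psi$. Then $\mu_j(\Psi)=\langle P_2U_j,\xi_\Psi\rangle$. Under the null, $\mathcal G_\nu$ is realized by $G(\Psi)=2\kappa^{-1}\mathcal Z_0(\xi_\Psi)$. Moreover, $P_2U_j$ lies in the closure of the $\xi_\Psi$ with $\Psi$ symmetric. So $\Lambda_j^*$ is the likelihood ratio of $\mu_j$ in $\mathcal G_\nu$.

By the Neyman–Pearson lemma, (A.9) is the largest average power of a level-$\alpha$ test based on the whole process $G$. By martingale convergence, tests based on finitely many coordinates approach it. Hence (A.7) bounds it by $\beta^*+2\eta$. Let $\eta\downarrow0$. ∎

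### Proof of Theorem 3

(i) If $\Psi\ge w$, the one-sided test based on $G(\Psi)$ has power at least $\Phi\{\kappa\rho^2/(2\|\Psi\|)-z_\alpha\}$ on $\mathcal M$.

Conversely, $V(w)>0$ by the first term of the norm. Let $0<v<V(w)$. In the space of continuous symmetric functions, the convex set of polynomials with $\|\Psi\|\le v$ is disjoint from the open convex set $\{f:f>w\}$. The Hahn–Banach theorem gives a nonzero symmetric measure $\mu$ separating them. It is positive, because the second set is closed under adding nonnegative functions. Scale it so that $\mu(w)=\rho^2$. Then
$$|\mu(\Psi)|\le\rho^2\|\Psi\|/v\quad\text{for all }\Psi .$$
By the Neyman–Pearson lemma, no test has power above $\Phi\{\kappa\rho^2/(2v)-z_\alpha\}$ at $\mu$. Let $v\uparrow V(w)$.

(ii) Taking $\Psi=\psi\otimes\psi$ gives one inequality. For the other, let $v^2>0$ be below the one-variable infimum. The same separation argument gives a positive measure $\mu_0$ on $I$ with $\mu_0(\phi)=1$ and $|\mu_0(\psi)|\le\|\psi\|/v$. The functional $\mu_0\otimes\mu_0$ has norm at most $v^{-2}$. So $\Psi\ge\phi\otimes\phi$ implies $1\le\|\Psi\|/v^2$.

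(iii) By Lemma A.1(i), the estimated quadratic form converges in probability to the true one. The minimizer of a positive definite form over a fixed closed convex set depends continuously on the form. Hence $\widehat\Psi$ converges to the minimizer $\Psi_K$, and $\widehat V\to V_K(w)$. By the variance bound,
$$T_{\widehat\Psi}-\mu_\Delta(\widehat\Psi)=T_{\Psi_K}-\mu_\Delta(\Psi_K)+o_{\mathbb P}(1).$$
Also $\mu_\Delta(\widehat\Psi)\ge\mu_\Delta(w)\ge(\min w)\|\Delta\|_{\mathrm F}^2$. Along subsequences with $\|\Delta\|_{\mathrm F}\to\infty$, the power tends to one. Along subsequences with bounded $\|\Delta\|_{\mathrm F}$, including null sequences, apply Theorem 1. ∎

### Proof of Theorem 4

(i) Apply Theorem 3(iii), with $w=1$ and $K=0$, to the transformed observations $\phi(\Sigma)^{1/2}x_i$. Their pooled covariance is $\Sigma\phi(\Sigma)$, so the constant is $V_\phi^0$. Using nominal levels slightly below $\alpha$ gives attainment.

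For the converse, use Lemma A.4 with $\nu=cH$, $u=t\phi$ and $U=\gamma\,u\otimes u$. Then $\|U\|=\gamma V^0_\phi$, and (A.4) gives $\mu_\Delta(\phi\otimes\phi)\to\gamma(V_\phi^0)^2$. By the Neyman–Pearson lemma, the limiting average power is at most $\Phi(\kappa\gamma V_\phi^0/2-z_\alpha)$. Let $\gamma\downarrow\rho^2/(V_\phi^0)^2$.

(ii) The first term of (2) gives the inequality. Constant rules give equality, since their higher divided differences vanish.

Suppose that $\psi_j\ge\phi$ and $\|\psi_j\|^2\to V^0_\phi$. Then
$$\int t^2(\psi_j-\phi)^2dH\le\int t^2(\psi_j^2-\phi^2)\,dH\to0,$$
and the second term of (2) tends to zero. Since $|\psi_j(s)-\psi_j(t)|\le b|\psi_j[s,t]|$, it follows that
$$\iint s^2t^2\{\phi(s)-\phi(t)\}^2\,dH(s)\,dH(t)=0 .$$
By continuity, $\phi$ is constant on $\operatorname{supp}H\setminus\{0\}$. ∎

### Proof of Theorem 5

Take $\nu=cH$. The divided differences of $\phi_\lambda$ are $(-1)^{k-1}\prod_l(t_l+\lambda)^{-1}$. If $d_1(\lambda)\le1$, then $d_2(\lambda,\lambda)<1$. For such parameters, (2) is a convergent geometric series, and $\langle\phi_\lambda,\phi_{\lambda'}\rangle=J(\lambda,\lambda')$.

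*Polynomial approximation.* The map $z\mapsto(\xi_{\phi_{-z}},\phi_{-z})\in\mathcal F\oplus C(I)$ is analytic on
$$\Big\{z\notin I:\int t^2|t-z|^{-2}\,d\nu<1\Big\}.$$
Near infinity, it is a power series with coefficients $-(\xi_{t^j},t^j)$. By analytic continuation, it takes values in their closed span throughout the unbounded component. That component contains $(-\infty,-\lambda]$ whenever $d_1(\lambda)\le1$.

Integrating against $\omega$ shows that polynomials approximate $\phi$ simultaneously in the uniform norm and in the norm (2). Adding small constants makes them majorants. Hence
$$V_\phi\le\|\phi\|^2=\iint J\,d\omega\,d\omega .$$

*A positive representing measure.* On $L^2(\nu)$, put $v=t/\sqrt{t+\lambda}$ and $Bf=tf-\langle f,v\rangle v$. The Cauchy–Schwarz inequality gives $|\langle f,v\rangle|^2\le d_1(\lambda)\int t|f|^2d\nu$. Hence $0\le B\le b$, and the spectral measure $m_\lambda$ of $v$ for $B$ is a positive measure on $I$. The expansion (A.6), applied to this rank-one perturbation, gives
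$$m_\lambda(\psi)=\sum_{k\ge1}(-1)^{k-1}\int\psi[t_1,\dots,t_k]\prod_{l=1}^k\frac{t_l^2\,d\nu(t_l)}{t_l+\lambda}=\langle\psi,\phi_\lambda\rangle . \tag{A.10}$$
By the approximation above, this also holds for $\psi=\phi$. If $\psi\ge\phi$ on $I$, integrating (A.10) against $\omega$ gives $\langle\psi,\phi\rangle\ge\|\phi\|^2$. So $\|\psi\|\ge\|\phi\|$, which proves (i).

For (ii), choose $\lambda_*>0$ with $d_1(\lambda_*)=1$. At $\lambda_*$, the function $f=1_{\{t>0\}}(t+\lambda_*)^{-1/2}$ satisfies $\langle f,v\rangle=1$ and $Bf=0$. So $m_{\lambda_*}$ has an atom at zero. For $\psi\ge\phi_\lambda$, (A.10) gives
$$\|\psi\|\,\|\phi_{\lambda_*}\|\ge m_{\lambda_*}(\{0\})/\lambda . \tag{A.11}$$
The constant majorant $1/\lambda$ gives an upper bound of the same order.

If $H=\delta_1$, then $\lambda_*=c-1$, the measure $m_{\lambda_*}$ is concentrated at zero, and $\|\phi_{\lambda_*}\|^2=1/(c-1)$. Now (A.11) reads $\|\psi\|\ge(\lambda_*/\lambda)\|\phi_{\lambda_*}\|$. For $\lambda\le\lambda_*$, the function $(\lambda_*/\lambda)\phi_{\lambda_*}$ majorizes $\phi_\lambda$, and its polynomial approximants attain this bound in the limit. ∎

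### Proof of Corollary 1

The single-candidate power follows from Theorems 3 and 5. For the lower bound, take polynomials $\psi_j\ge\phi_{\lambda_j}$ that are close to $\phi_{\lambda_j}$ in norm. Reject when the maximum of the standardized $G(\psi_j\otimes\psi_j)$ exceeds its null quantile. The null correlations tend to the stated ones. At each $\mu\in\mathcal M$, some standardized statistic has mean at least $\theta-o(1)$. This gives the bound $\Phi(\theta-z^*)$.

For the upper bound, put $\mu_j=\rho^2m_{\lambda_j}\otimes m_{\lambda_j}/J(\lambda_j,\lambda_j)$. By (A.10), $\mu_j\in\mathcal M$. Its likelihood ratio is $\exp(\theta X_j-\theta^2/2)$, where the $X_j$ are standard normal under the null, with the stated correlations.

These correlations are below one. Indeed, if $\xi_{\phi_\lambda}=\gamma\xi_{\phi_{\lambda'}}$, the first two levels force $\gamma=1$ and then $\lambda=\lambda'$.

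The most powerful test against $\mu_j$ is almost surely $1\{X_j>z_\alpha\}$, so no test is most powerful against two of the $\mu_j$. The Neyman–Pearson test against their uniform mixture therefore has average power strictly below $\Phi(\theta-z_\alpha)$. That average power bounds $\beta^*$. ∎
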